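# On the times at which the central limit theorem can fail for geometrically ergodic Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S_n$ be the centered partial sums of a square integrable function of a stationary, geometrically ergodic Markov chain, and exclude the degenerate case where $S_n/\sqrt n\to0$ in probability. Examples of Bradley and Häggström show that $S_n$ need not be asymptotically normal under any normalization. We prove that $S_n$ can stay away from normality throughout a prescribed infinite set of times if and only if that set meets $O(\log J)$ of the first $J$ dyadic intervals. We also prove that, when $n_{k+1}/n_k\to\infty$, a non-normal law can be the limit of the normalized $S_{n_k}$ if and only if it is infinitely divisible and the ratio of its variance to that of its Gaussian part is at most $\liminf(\log n_k)^{1/k}$. In particular, asymptotic normality always holds outside a set of times of logarithmic density zero. The examples have countable state space, while the converse statements cover all non-degenerate, exponentially strongly mixing stationary sequences with finite variance.

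## 1 Introduction

Consider a Markov chain $X_0,X_1,\ldots$ with transition kernel $P$ on a state space $\mathcal X$ with a countably generated $\sigma$-field, started from its stationary distribution $\pi$. Given $h:\mathcal X\to\mathbb R$ with $\pi(h^2)<\infty$, put

$$S_n=\sum_{i=1}^n\,[h(X_i)-\pi(h)].$$

Fast convergence of the chain to equilibrium does not force $S_n$ to be asymptotically normal. We ask how bad the failure can be. At which times can $S_n$ be far from normal, and what can it look like at those times?

We begin with some terminology. Write $d_{TV}$ for total variation distance and $\Phi$ for the standard normal distribution function.

**Definition 1.1** The chain is *geometrically ergodic* if there are $\rho<1$ and a finite function $C$ such that $d_{TV}(P^n(\mathbf x,\cdot),\pi)\le C(\mathbf x)\rho^n$ for all $\mathbf x\in\mathcal X$ and all $n$. The function $h$ is *non-degenerate* if $S_n/\sqrt n$ does not tend to $0$ in probability. The *distance to normality* at time $n$ is

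$$\Delta_n=\inf_{a>0,\ b\in\mathbb R}\ \sup_x\,|\mathbb P(S_n\le ax+b)-\Phi(x)|.$$

A degenerate $h$ obeys the usual central limit theorem, with limiting variance $0$. Note also that $\Delta_n\to0$ along a subsequence precisely when some centering and scaling makes that subsequence converge to $N(0,1)$.

For a geometrically ergodic chain, the central limit theorem holds if $\pi(|h|^{2+\varepsilon})<\infty$ for some $\varepsilon>0$ (Ibragimov and Linnik [14]), and even if $\pi(h^2\log^+|h|)<\infty$ (Doukhan, Massart and Rio [8]). In the reversible case a second moment is enough (Roberts and Rosenthal [17]). Häggström [12] showed that in general it is not.

**Theorem 1.2** (Häggström) *There are a geometrically ergodic Markov chain with countable state space and a non-degenerate $h\in L^2(\pi)$ for which $\Delta_n$ does not tend to $0$.*

Earlier examples are due to Bradley [2] and Herrndorf [13]. In the one in [2], the mixing rate is arbitrarily fast and every infinitely divisible law is a subsequential limit; see also [4, Remark 2.7]. Bradley later proved that the condition of [8] is essentially sharp [3], and that under reversibility the exponential rate cannot be relaxed [4]. Recently, Brown, Rosenthal and Zhou [5] characterized the $\sqrt n$ central limit theorem through the Poisson equation, and Cuny and Lin [6] studied chains for which it holds for every $h\in L^2(\pi)$.

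In these counterexamples the bad times are chosen in the course of the construction. We show that they can be prescribed in advance, and we find the exact extent to which this is possible. For a set $\mathcal T$ of positive integers, let $D_{\mathcal T}(J)$ be the number of $j\in\{0,\ldots,J\}$ such that $\mathcal T$ meets $[2^j,2^{j+1})$.

**Theorem 1.3** *Let $\mathcal T$ be an infinite set of positive integers. There exist a geometrically ergodic Markov chain and a non-degenerate $h\in L^2(\pi)$ with $\liminf_{n\in\mathcal T}\Delta_n>0$ if and only if $D_{\mathcal T}(J)=O(\log J)$.*

The limit law can be prescribed too. We count point masses as normal. If $\nu$ is a non-normal infinitely divisible law, with Gaussian variance $\sigma^2$ and Lévy measure $M\neq0$, set

$$\kappa(\nu)=1+\frac1{\sigma^2}\int u^2M(du)\in(1,\infty].$$

This is the ratio of the variance of $\nu$ to the variance of its Gaussian part.

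**Theorem 1.4** *Let $n_1<n_2<\cdots$ be positive integers with $n_{k+1}/n_k\to\infty$, and let $\nu$ be a non-normal law on $\mathbb R$. There exist a geometrically ergodic Markov chain, a non-degenerate $h\in L^2(\pi)$ and constants $a_k>0$, $b_k$ such that*

$$\frac{S_{n_k}-b_k}{a_k}\to\nu\quad\text{in distribution}\tag{1}$$

*if and only if $\nu$ is infinitely divisible and $\kappa(\nu)\le\liminf_{k\to\infty}(\log n_k)^{1/k}$.*

Thus only normal limits are possible along $n_k=2^{k^2}$, while every non-normal infinitely divisible law is possible along $n_k=2^{k!}$. Along $n_k=2^{3^k}$, the convolution of $N(0,1)$ with the Poisson law of mean $\lambda$ is possible exactly when $\lambda\le2$.

The necessity in Theorem 1.3 comes from a Berry–Esseen bound in logarithmic average.

**Theorem 1.5** *There is an absolute constant $C_0$ such that, for every geometrically ergodic Markov chain and every non-degenerate $h\in L^2(\pi)$,*

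$$\sum_{j=0}^J\ \max_{2^j\le n<2^{j+1}}\Delta_n\le C_0\log J+O(1).$$

It follows that $\sum_{n\le x}\Delta_n/n=O(\log\log x)$. Theorem 1.3 with $\mathcal T=\bigcup_k[2^{2^k},2^{2^k+1})$ shows that this order is attained. The bound also implies that $\sum 1/n$, taken over the $n\le x$ with $\Delta_n>(\log n)^{-1/2}$, is $o(\log x)$. So in every such counterexample, asymptotic normality holds outside a set of times of logarithmic density zero.

We prove the three theorems in a form that allows stronger moment conditions and faster mixing, and whose converse part does not need the Markov property. Fix nondecreasing functions $\psi,W:[0,\infty)\to[1,\infty)$ whose product $\ell=\psi W$ satisfies, for some $K$ and all $x\ge0$,

$$\ell(x^2)\le K\ell(x),\qquad \ell(x)\le K\log(e+x).\tag{2}$$

By monotonicity, each $f\in\{\psi,W,\ell\}$ then satisfies

$$f(x^2)\le Kf(x),\qquad f(rx)\le Kf(r)f(x).\tag{3}$$

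For a strictly stationary real sequence $(\xi_i)$, let $\alpha(n)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(\xi_i:i\le0)$ and $B\in\sigma(\xi_i:i\ge n)$.

**Definition 1.6** The sequence is of *class $(\psi,W)$* if $\mathbb E\xi_0=0$, $\mathbb E[\xi_0^2\psi(|\xi_0|)]<\infty$, and for some $C$,

$$\alpha(n)\le1/x\quad\text{whenever } x\ge1\text{ and }n\ge C\ell(x).\tag{4}$$

We put $S_n=\xi_1+\cdots+\xi_n$, and define non-degeneracy and $\Delta_n$ as before.

For a Markov chain, let $\beta(n)=\int d_{TV}(P^n(\mathbf x,\cdot),\pi)\,\pi(d\mathbf x)$. Any function of the chain has $\alpha(n)\le\beta(n)$.

**Theorem 1.7** *Let $\mathcal T$, $(n_k)$ and $\nu$ be as in Theorems 1.3 and 1.4, and consider the conditions*

*(A) $D_{\mathcal T}(J)=O(\log W(2^J))$;*

*(B) $\nu$ is infinitely divisible and $\kappa(\nu)\le\liminf_{k\to\infty}W(n_k)^{1/k}$.*

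*(a) If (A) holds, then some non-degenerate sequence of class $(\psi,W)$ has $\liminf_{n\in\mathcal T}\Delta_n>0$. If (B) holds, then some such sequence satisfies (1). In both cases we can take $\xi_i=h(X_i)-\pi(h)$, where the chain is geometrically ergodic, has countable state space, and satisfies (4) with $\beta$ in place of $\alpha$.*

*(b) Conversely, for every non-degenerate sequence of class $(\psi,W)$, the inequality $\liminf_{n\in\mathcal T}\Delta_n>0$ implies (A), and (1) implies (B). Moreover, with an absolute constant $C_0$,*

$$\sum_{j=0}^J\ \max_{2^j\le n<2^{j+1}}\Delta_n\le C_0\log W(2^J)+O(1).\tag{5}$$

Geometric ergodicity implies that $\beta(n)$ decays exponentially (Nummelin and Tuominen [15]). Hence Theorems 1.3–1.5 follow on taking $\psi\equiv1$ and $W(x)=\log(e+x)$.

Under the moment condition $\pi(h^2(\log^+|h|)^\gamma)<\infty$ with $0\le\gamma\le1$, the threshold in Theorem 1.4 becomes $\liminf(\log n_k)^{(1-\gamma)/k}$. At $\gamma=1$, which is the condition of [8], the bound (5) gives $\sum_n\Delta_n/n<\infty$. Taking $\psi\equiv1$ and letting $W$ increase slowly to infinity gives examples with arbitrarily fast mixing.

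Several ideas in the proofs are borrowed. Placing Poisson-type contributions on separated scales goes back to Doeblin [7] for independent sums, and underlies the examples of [2, 12]. Spreading one large contribution evenly over a long run is the device of [12]. The blocking in Section 4 is Bernstein's method. For i.i.d. summands, series such as $\sum\Delta_n/n$ were studied in [9, 10], and the link between truncated variances and normality in logarithmic density in [1].

Section 2 introduces the Markov chain. In Section 3 we choose $h$ and prove part (a) of Theorem 1.7. Section 4 attaches a monotone "effective variance" to each non-degenerate sequence of class $(\psi,W)$, and Section 5 uses it to prove part (b). The letters $c,C$ denote positive constants that may change from line to line and may depend on the process, whereas $C_0,C_1,C_2$ are absolute.

## 2 The Markov chain

The chain is a discrete-time infinite-server queue. Let $I$ be a countable set of types. To each $y\in I$ attach an intensity $\lambda_y>0$ and an integer lifetime $L_y\ge1$, with $\sum_y\lambda_yL_y<\infty$. Let $\eta_{t,y}$, for $t\in\mathbb Z$ and $y\in I$, be independent Poisson variables with means $\lambda_y$. We think of $\eta_{t,y}$ as the number of particles of type $y$ born at time $t$. These particles are alive at times $t,\ldots,t+L_y-1$.

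The state at time $t$ lists the living particles by type and age:

$$X_t(y,r)=\eta_{t-r,y},\qquad y\in I,\quad 0\le r<L_y.$$

Almost surely $X_t$ lies in the countable set $\mathcal X$ of arrays of nonnegative integers with finitely many nonzero entries. We obtain $X_{t+1}$ from $X_t$ by ageing the particles, removing the expired ones, and adding the independent newborn. So $(X_t)$ is a stationary Markov chain. Its marginal $\pi$ is a product of Poisson laws and charges every state.

Let $R(\mathbf x)$ be the largest lifetime of a particle present in the state $\mathbf x$, or $0$ if there is none, and put

$$\tau(n)=\sum_{y:L_y>n}\lambda_yL_y.$$

**Proposition 2.1** *We have $d_{TV}(P^n(\mathbf x,\cdot),\pi)\le\mathbf 1\{R(\mathbf x)>n\}+\tau(n)$ and $\beta(n)\le2\tau(n)$. In particular, the chain is geometrically ergodic if $\tau(n)$ decays exponentially.*

**Proof:** Run one copy of the chain from $\mathbf x$ and another from $X_0'\sim\pi$, with the same births at times $1,2,\ldots$. If $R(\mathbf x)\le n$ and $R(X_0')\le n$, then all the initial particles have expired by time $n$, and the two copies agree at that time. The expected number of particles in $X_0'$ with lifetime above $n$ is $\tau(n)$, so $\pi(R>n)\le\tau(n)$. This gives the first bound, and integrating it against $\pi$ gives the second. $\square$

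## 3 The function $h$

For a finite measure $\mu$ on $\mathbb R$, write $|\mu|$ for its mass and $\mathrm{CP}(\mu)$ for the compound Poisson law with characteristic function $\exp\int(e^{itu}-1)\mu(du)$.

Call a measure $\Lambda$ *admissible* if it is finite, nonzero, carried by a countable subset of $\mathbb R\setminus\{0\}$, and satisfies

$$\int\frac{y^2}{W(|y|)}\,\Lambda(dy)<\infty.\tag{6}$$

Given such a $\Lambda$, let the types be its atoms, and set

$$\lambda_y=\Lambda(\{y\}),\qquad L_y=\lceil\ell(|y|)\rceil,\qquad h(\mathbf x)=\sum_{y,r}\mathbf x(y,r)\,\frac y{L_y}.$$

A particle of type $y$ thus adds $y$ to the partial sums, in $L_y$ equal instalments.

**Lemma 3.1** *If $\Lambda$ is admissible, then the chain is well defined and geometrically ergodic, and $\beta$ satisfies (4). The sequence $h(X_i)-\pi(h)$ is non-degenerate and of class $(\psi,W)$. Moreover, there are a function $g:\mathcal X\to\mathbb R$ and variables $Y_n\sim\mathrm{CP}(n\Lambda)$ such that*

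$$S_n=Y_n-n\pi(h)+g(X_0)-g(X_n).\tag{7}$$

**Proof:** By (2), $L_yW(|y|)\le C|y|$ for $|y|\ge1$. Hence (6) gives

$$\int_{|y|>x}L_y\,\Lambda(dy)\le C/x,\qquad x\ge1.$$

Since $\Lambda$ is finite, it follows that $\sum\lambda_yL_y<\infty$. If $n\ge\ell(x)$, then $L_y>n$ forces $|y|>x$, so that $\tau(n)\le C/x$. By (2), (3) and Proposition 2.1, the chain is geometrically ergodic and $\beta$ satisfies (4).

Next let $F(z)=z^2\psi(|z|)$. By (2) and (3),

$$F(z_1+\cdots+z_r)\le Cr^3\,[F(z_1)+\cdots+F(z_r)].$$

Under $\pi$, the variable $h$ is the sum of a Poisson number of i.i.d. terms, each equal to $y/L_y$ with probability proportional to $\lambda_yL_y$. The mean of $F$ at one such term is a constant times

$$\sum_y\lambda_yL_y\,F(y/L_y)\le\sum_y\lambda_y\frac{y^2\psi(|y|)}{\ell(|y|)},$$

which is finite by (6). A Poisson variable has a finite fourth moment, so $\pi(F(h))<\infty$. The case $r=2$ of the inequality for $F$ then gives $\pi(F(h-\pi(h)))<\infty$.

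Let $g(\mathbf x)=\sum_{y,r}\mathbf x(y,r)(L_y-1-r)y/L_y$ be the total of the instalments still outstanding. Then

$$h(X_t)+g(X_t)=g(X_{t-1})+\sum_yy\,\eta_{t,y}.$$

Summing over $t$ gives (7), with $Y_n=\sum_{t=1}^n\sum_yy\,\eta_{t,y}$.

Finally, fix a type $y$. The variable $Y_n$ is the sum of $y$ times a Poisson variable of mean $n\lambda_y$ and an independent remainder. Hence $Y_n/\sqrt n$ does not tend to $0$ in probability under any centering. Since $g(X_0)-g(X_n)$ is tight, $h$ is non-degenerate. $\square$

It remains to choose $\Lambda$. We write $d_L$ for the Lévy distance and $d_K$ for the Kolmogorov distance. If $\mu$ has bounded support and $Y\sim\mathrm{CP}(\mu)$ has variance $s^2>0$, then

$$d_K\big(Y,N(\mathbb EY,s^2)\big)\le C_2\,s^{-3}\int|u|^3\mu(du).\tag{8}$$

This standard bound follows by writing $Y$ as a sum of $r$ i.i.d. terms, applying the Berry–Esseen theorem, and letting $r\to\infty$.

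**Lemma 3.2** *Suppose that $n_{k+1}/n_k\to\infty$, and put $\kappa^*=\liminf W(n_k)^{1/k}$. For $i\ge1$, let $s_i>0$ and let $M_i$ be a finite measure with finite support in $\mathbb R\setminus\{0\}$, such that*

$$\kappa_i:=1+s_i^{-2}\int u^2M_i(du)<\kappa^*.$$

*Let $\nu_i=N(0,s_i^2)*\mathrm{CP}(M_i)$. Then there are an admissible $\Lambda$, a nondecreasing sequence $i(k)$ running through all positive integers, and constants $a_k>0$, $b_k$, such that $d_L\big((S_{n_k}-b_k)/a_k,\ \nu_{i(k)}\big)\to0$.*

**Proof:** Choose numbers $2\le B_1\le B_2\le\cdots\to\infty$ such that, for $j\le i$, the quantities $s_j$, $1/s_j$ and $|M_j|$ are at most $B_i$, and $M_j$ is supported in $\{1/B_i\le|u|\le B_i\}$. For each fixed $i$, the following hold for all large $k$:

(i) $(\max_{j\le i}\kappa_j)^k\le W(n_k)/k^2$;

(ii) $B_i^{12}\le n_k/n_{k-1}$.

Pick $2\le k_1<k_2<\cdots$ such that (i) and (ii) hold for $k\ge k_i$, and let $i(k)=i$ for $k_i\le k<k_{i+1}$. Put $V_{k_1-1}=1$, and for $k\ge k_1$ set

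$$V_k=\kappa_{i(k)}V_{k-1},\qquad a_k=\frac{\sqrt{n_kV_{k-1}}}{s_{i(k)}}.$$

Let $\Lambda_k$ be the image of $M_{i(k)}/n_k$ under $u\mapsto a_ku$, and let $\Lambda=\delta_1+\sum_{k\ge k_1}\Lambda_k$. Note that $\int y^2d\Lambda_k=V_k-V_{k-1}$.

We check that $\Lambda$ is admissible. By (ii), $|\Lambda_j|\le(n_jn_{j-1})^{-1/2}$ and $n_j\ge2n_{j-1}$ for $j\ge k_1$. Therefore

$$n_k\sum_{j>k}|\Lambda_j|\le2\sqrt{n_k/n_{k+1}}\to0,\tag{9}$$

and in particular $\Lambda$ is finite. Write $B=B_{i(k)}$. On the support of $\Lambda_k$ we have $|y|\ge\sqrt{n_k}/B^2\ge n_k^{1/3}$, so $W(n_k)\le K^2W(|y|)$ there. By (i),

$$\int\frac{y^2}{W(|y|)}\,d\Lambda_k\le\frac{K^2V_k}{W(n_k)}\le\frac{K^2}{k^2},$$

and (6) follows.

Now split $Y_{n_k}$ into three independent parts, corresponding to $\delta_1+\sum_{j<k}\Lambda_j$, to $\Lambda_k$, and to $\sum_{j>k}\Lambda_j$.

- The first part has variance $n_kV_{k-1}=a_k^2s_{i(k)}^2$. Its jumps have size at most $B^2\sqrt{n_{k-1}V_{k-1}}\le B^{-4}\sqrt{n_kV_{k-1}}$. By (8), after centering and division by $a_k$ it is within Kolmogorov distance $C_2B^{-4}$ of $N(0,s_{i(k)}^2)$.
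- The second part, divided by $a_k$, has exactly the law $\mathrm{CP}(M_{i(k)})$.
- The third part vanishes with probability tending to $1$, by (9).

Since $a_k\to\infty$, the lemma follows from (7). $\square$

**Lemma 3.3** *If (A) holds, then there is an admissible $\Lambda$ for which $\liminf_{n\in\mathcal T}\Delta_n>0$.*

**Proof:** Let $m_1<m_2<\cdots$ be the powers of $2$ for which $[m_k,2m_k)$ meets $\mathcal T$. By (A), there is $c>0$ with $W(m_k)\ge e^{ck}$ for large $k$. Fix $\theta$ with $1<\theta<\min(2,e^c)$, and put

$$a_k=\sqrt{m_k\theta^k},\qquad\Lambda=\sum_{k\ge1}\frac{\delta_{a_k}+\delta_{-a_k}}{m_k}.$$

This measure is finite. The integral in (6) equals $2\sum\theta^k/W(a_k)\le2K\sum\theta^k/W(m_k)<\infty$. So $\Lambda$ is admissible, and $\pi(h)=0$ by symmetry.

Let $m_k\le n<2m_k$ and $r\ge1$. The indices $j$ with $m_j>rm_k$ contribute nothing to $Y_n$, except with probability at most

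$$2n\sum_{j:\,m_j>rm_k}\frac1{m_j}\le\frac8r.$$

The remaining indices satisfy $j\le k+\log_2r$. Their contribution to $Y_n/a_k$ therefore has mean $0$ and variance at most $4\theta r/(\theta-1)$. By Chebyshev's inequality, $\mathbb P(|Y_n|>ra_k)\le C/r$. Thus the variables $Y_n/a_k$, $n\in\mathcal T$, are tight.

Each of these variables is the sum of a Poisson variable with mean $n/m_k\in[1,2)$ and an independent remainder. By (7), every subsequence of $\mathcal T$ therefore has a further subsequence along which $S_n/a_k$ converges to a law with a nontrivial Poisson factor. By Cramér's decomposition theorem, such a law is neither normal nor a point mass. The convergence of types theorem now shows that $\Delta_n$ cannot tend to $0$ along any subsequence of $\mathcal T$. $\square$

**Proof of Theorem 1.7(a):** The first assertion follows from Lemmas 3.1 and 3.3.

Suppose that (B) holds, and let $\sigma^2$ and $M$ be the Gaussian variance and Lévy measure of $\nu$. For $|u|\le i$, let $r_i(u)$ be $u$ rounded towards zero to a multiple of $1/i$. For $|u|>i$, let $r_i(u)=0$. Take $M_i$ to be the image of $M$ under $r_i$, with the mass at $0$ removed, and take $s_i^2=\sigma^2+1/i$.

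Since $|r_i(u)|\le|u|$ and $r_i(u)\to u$, dominated convergence in the Lévy–Khintchine formula shows that suitable translates of $\nu_i$ converge to $\nu$. Each $\kappa_i$ is finite. If $\kappa(\nu)<\infty$, then

$$\kappa_i\le1+\frac1{\sigma^2+1/i}\int u^2dM<\kappa(\nu).$$

So $\kappa_i<\kappa(\nu)\le\kappa^*$ in all cases, and Lemmas 3.1 and 3.2 give (1). $\square$

**Remark.** Lemma 3.2 also yields all limit laws at once, as in [2]. Suppose that $W$ is unbounded. Inside any infinite set $\mathcal T$ we can choose $(n_k)$ with $n_{k+1}/n_k\to\infty$ and $\kappa^*=\infty$. Let $(s_i,M_i)$ run infinitely often through every pair in which $s_i$, the atoms and their masses are rational. For the resulting chain, every infinitely divisible law is a limit along some subsequence of $\mathcal T$.

## 4 The effective variance

From now on $(\xi_i)$ is a non-degenerate sequence of class $(\psi,W)$. By (3) we may rescale it so that $\mathbb E\xi_0^2=1$. Let $\phi_n$ be the characteristic function of $S_n$. Since $\mathbb ES_n=0$ and $\mathbb ES_n^2\le n^2$, we have

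$$|1-\phi_n(t)|\le t^2n^2/2.$$

By (2) and (4), $\alpha(n)$ decays exponentially. We need three known inequalities.

First, let $U_1,\ldots,U_m$ be complex variables of modulus at most $1$, determined by successive blocks of the sequence that are at distance at least $q$ from each other. Then (see [14, Chapter 17])

$$\Big|\mathbb E\prod_iU_i-\prod_i\mathbb EU_i\Big|\le16\,m\,\alpha(q).\tag{10}$$

Second, let $\zeta_i=f(\xi_i)$ with $f$ bounded, and let $Q(u)=\inf\{t\ge0:\mathbb P(|\zeta_0|>t)\le u\}$. Rio [16] proved that, for $j\ge1$,

$$|\mathrm{Cov}(\zeta_0,\zeta_j)|\le2\int_0^{2\alpha(j)}Q(u)^2du.\tag{11}$$

Third, Zolotarev [18] proved that two laws with characteristic functions $f_1$ and $f_2$ satisfy, for $T\ge2$,

$$d_L\le\int_0^T|f_1(\omega)-f_2(\omega)|\,\frac{d\omega}\omega+2e\,\frac{\log T}T.\tag{12}$$

Given $n$, let $p=p(n)$ be the largest power of $2$ not exceeding $n^{1/5}$. For $a>0$, let $\mu_{n,a}$ be $n/p$ times the law of $S_p/a$. Let $Z_n\sim\mathrm{CP}(\mu_{n,1})$, so that $Z_n/a\sim\mathrm{CP}(\mu_{n,a})$ and $\mathbb EZ_n=0$.

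**Lemma 4.1** *We have $d_L(S_n/\sqrt n,\ Z_n/\sqrt n)=O(n^{-1/50})$.*

**Proof:** Let $q=\lceil p^{1/4}\rceil$ and $m=\lfloor n/p\rfloor$, and take $n$ so large that $p\ge2q$. Cut $\{1,\ldots,n\}$ into $m$ blocks of length $p$ and a remainder of length less than $p$. Let $U$ be the sum of the $\xi_i$ over the first $p-q$ positions of all the blocks, and $U'$ the sum over their last $q$ positions. Then

$$|\phi_n(t)-\mathbb Ee^{itU}|\le|t|p+\mathbb E|e^{itU'}-1|.$$

By (10),

$$\mathbb E|e^{itU'}-1|^2\le2|1-\phi_q(t)^m|+32m\alpha(q)\le mt^2q^2+32m\alpha(q),$$

and

$$|\mathbb Ee^{itU}-\phi_{p-q}(t)^m|\le16m\alpha(q).$$

Removing the last $q$ terms from each of $m$ independent copies of a block changes their total by a variable with second moment at most $mq^2$. Hence

$$|\phi_{p-q}(t)^m-\phi_p(t)^m|\le|t|q\sqrt m.$$

Finally, $|z-e^{z-1}|\le|1-z|^2$ for $|z|\le1$, so

$$|\phi_p(t)^m-e^{(n/p)(\phi_p(t)-1)}|\le m|1-\phi_p(t)|^2+|1-\phi_p(t)|\le mt^4p^4+t^2p^2.$$

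Put $t=\omega/\sqrt n$, and recall that $\alpha(q)$ decays faster than any power of $n$. Adding the estimates gives

$$\big|\mathbb Ee^{i\omega S_n/\sqrt n}-\mathbb Ee^{i\omega Z_n/\sqrt n}\big|\le C\,\omega\,n^{-1/20}\qquad\text{for }n^{-2}\le\omega\le n^{1/40}.$$

The same bound holds for $0\le\omega\le n^{-2}$, because both variables have mean $0$ and variance at most $n$. Now apply (12) with $T=n^{1/40}$. $\square$

For $x>0$ and any positive integer $p$, define

$$G_x(y)=\frac{x^2y^2}{x^2+y^2},\qquad v_p(x)=\frac1p\,\mathbb E\,G_x(S_p).$$

Thus $v_p(x)$ is a smoothly truncated variance per unit time. It is continuous and nondecreasing in $x$, and $v_p(x)/x^2$ is nonincreasing. For $p=p(n)$,

$$\int G_s\,d\mu_{n,a}=\frac{n\,v_p(sa)}{a^2}.\tag{13}$$

The point of the next lemma is that $v_p(x)$ hardly depends on $p$.

**Lemma 4.2** *For all $p$ and $x$ we have $v_p(x)\le\min(p,\,CW(x))$. If $p^2\le x\le p^8$, then*

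$$|v_{2p}(x)-v_p(x)|\le Cp^{-1/4}(1+v_p(x)).\tag{14}$$

**Proof:** Clearly $v_p(x)\le\mathbb ES_p^2/p\le p$. Let $\zeta_i=\xi_i\mathbf 1\{|\xi_i|\le x\}$, and put $S'=\sum_{i=1}^p(\zeta_i-\mathbb E\zeta_i)$ and $S''=S_p-S'$. Then $\mathbb E|S''|\le2p/x$ and

$$G_x(S_p)\le\min(|S_p|,x)^2\le2S'^2+2x|S''|.$$

So $v_p(x)\le2\,\mathbb ES'^2/p+4$. By (3) and (4), at most $C\ell(1/u)$ indices $j$ have $2\alpha(j)>u$. Hence (11) gives

$$\mathbb ES'^2/p\le C\int_0^1\ell(1/u)\,Q(u)^2du.$$

The set where $Q(u)\le u^{-1/4}$ contributes at most a constant, by (2). On its complement, since $Q\le x$,

$$\ell(1/u)\le K^2\ell(Q(u))\le K^2W(x)\psi(Q(u)).$$

Since $\int_0^1Q^2\psi(Q)\,du\le\mathbb E[\xi_0^2\psi(|\xi_0|)]$, we obtain $v_p(x)\le CW(x)$.

To prove (14), let $q=\lceil p^{1/4}\rceil$ and $r_p(t)=1-\mathrm{Re}\,\phi_p(t)$. We have

$$2r_p(t)-r_{2p}(t)=\mathrm{Re}\ \mathbb E\big[(1-e^{itS_p})(1-e^{it(S_{2p}-S_p)})\big].$$

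Replace $S_{2p}-S_p$ by $S_{2p}-S_{p+q}$. By the Cauchy–Schwarz inequality, this changes the expectation by at most $|t|q\sqrt{2r_p(t)}$. By (10), the new expectation is within $32\alpha(q)$ of $(1-\phi_p(t))(1-\phi_{p-q}(t))$. Therefore

$$|2r_p(t)-r_{2p}(t)|\le|t|q\sqrt{2r_p(t)}+32\alpha(q)+t^4p^4/4.$$

Let $\Theta$ have density $e^{-|z|}/2$. Then $\mathbb E\Theta^2=2$, $\mathbb E\Theta^4=24$ and $\mathbb E\cos(\Theta y)=1/(1+y^2)$. The last identity shows that $v_p(x)=(x^2/p)\,\mathbb E\,r_p(\Theta/x)$. Substitute $t=\Theta/x$ in the previous display, take expectations, use the Cauchy–Schwarz inequality again, and multiply by $x^2/(2p)$. This gives

$$|v_p(x)-v_{2p}(x)|\le q\sqrt{\frac{v_p(x)}p}+\frac{16x^2\alpha(q)}p+\frac{3p^3}{x^2}.$$

For $p^2\le x\le p^8$ the last two terms are $O(1/p)$, and (14) follows. $\square$

We now merge the functions $v_p$ into a single one.

**Lemma 4.3** *There is a function $v$ on $(0,\infty)$ such that*

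*(i) $v(x)$ is nondecreasing and $v(x)/x^2$ is nonincreasing;*

*(ii) $c\le v(x)\le CW(x)$ for all $x$;*

*(iii) $v_{p(n)}(x)=(1+O(n^{-1/40}))\,v(x)$ as $n\to\infty$, uniformly for $n^{2/5}\le x\le n$.*

**Proof:** In this proof $p$ is a large power of $2$. For $x\ge1$, let $p_x$ be the largest power of $2$ with $p_x^2\le x$, and put $w(x)=v_{p_x}(x)$. Applying (14) to $p,2p,\ldots,p_x/2$ gives

$$\Big|\log\frac{1+v_p(x)}{1+w(x)}\Big|\le Cp^{-1/4},\qquad p^2\le x\le p^8.\tag{15}$$

The function $\log(1+w)$ is nondecreasing on each interval $[p^2,4p^2)$. By (14), its jump at $4p^2$ has size at most $Cp^{-1/4}$. Summing the jumps, we get for large $x$ that

$$\log(1+w(y))\ge\log(1+w(x))-Cx^{-1/8},\qquad y\ge x.\tag{16}$$

In particular, $w(x)$ has a limit in $[0,\infty]$ as $x\to\infty$.

Suppose that this limit is $0$. By (15), $\varepsilon_p=\sup_{p^2\le x\le p^8}v_p(x)$ then tends to $0$. Observe that

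$$\int_1^\infty G_s(u)\,\frac{ds}{s^2}=|u|\arctan|u|\ge\tfrac12\min(u^2,|u|).$$

Take $p=p(n)$. For $1\le s\le p^2$ we have $p^2\le s\sqrt n\le p^8$, and for larger $s$ we use $v_p\le p$. By (13),

$$\frac12\int\min(u^2,|u|)\,d\mu_{n,\sqrt n}\le\int_1^\infty v_p(s\sqrt n)\,\frac{ds}{s^2}\le\varepsilon_p+\frac1p\to0.$$

The characteristic function of $Z_n/\sqrt n$ is $\exp\int(e^{itu}-1-itu)\,d\mu_{n,\sqrt n}$, and so it tends to $1$. By Lemma 4.1, $S_n/\sqrt n\to0$ in probability, contrary to assumption.

Hence $w\ge c>0$ on some half-line $[x_0,\infty)$. Define

$$v(x)=\inf_{y\ge x_0}\ w(y)\max(1,x^2/y^2).$$

Property (i) holds for each function in the infimum, and hence for $v$. Property (ii) follows from Lemma 4.2, because $v\ge c$ and $v(x)\le w(\max(x,x_0))$.

For large $x$, we claim that every term of the infimum is at least $(1-Cx^{-1/16})w(x)$.

- For $y\ge x$, this follows from (16) and $w\ge c$.
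- For $\sqrt x\le y\le x$, take $p=p_y$. Then $p\ge x^{1/4}/2$ and $p^2\le x\le p^8$. We have $w(y)x^2/y^2\ge v_p(x)$, and (15) applies.
- For $x_0\le y<\sqrt x$, the term is at least $cx$, whereas $w(x)\le p_x\le\sqrt x$.

Thus $v(x)=(1+O(x^{-1/16}))w(x)$. Together with (15) and $w\ge c$, this gives $v_p(x)=(1+O(p^{-1/8}))v(x)$ on $[p^2,p^8]$. For $p=p(n)$ and large $n$, this interval contains $[n^{2/5},n]$, and (iii) follows. $\square$

## 5 The converse

Each departure from normality makes the effective variance $v$ grow, while Lemma 4.3(ii) limits its total growth. The next two lemmas make this precise.

**Lemma 5.1** *If $n_{k+1}/n_k\to\infty$ and (1) holds with $\nu$ non-normal, then (B) holds.*

**Proof:** We use the convergence theorem for infinitely divisible laws [11, §§17 and 19]. It states that a weak limit of such laws is infinitely divisible, and that the associated finite measures $\sigma^2\delta_0+\frac{u^2}{1+u^2}M(du)$ converge weakly.

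Suppose first that $a_k\ge c\sqrt{n_k}$ for all $k$. By Lemma 4.1, $(Z_{n_k}-b_k)/a_k$ also converges to $\nu$. So $\nu$ is infinitely divisible, say with Gaussian variance $\sigma^2$ and Lévy measure $M$. Integrate the bounded continuous function $s^2(1+u^2)/(s^2+u^2)$ against the associated measures, and use (13). For every $s>0$ we get

$$\frac{n_k\,v_{p(n_k)}(sa_k)}{a_k^2}\to H(s):=\sigma^2+\int G_s\,dM.\tag{17}$$

This argument applies to any limit law, including a point mass.

The assumption $a_k\ge c\sqrt{n_k}$ is in fact automatic. If $a_k/\sqrt{n_k}\to0$ along a subsequence, then $(S_{n_k}-b_k)/\sqrt{n_k}\to0$ in probability along it. Applying (17) with the scale $\sqrt{n_k}$ and the limit $\delta_0$ gives $v_{p(n_k)}(\sqrt{n_k})\to0$, which contradicts Lemma 4.3.

Since $\nu$ is not normal, $M\ne0$ and $0<H(s)<\infty$. From (17) and $v_p\le p$ we get $a_k\le Cn_k^{3/5}$. So for fixed $s$ and large $k$ we have $n_k^{2/5}\le sa_k\le n_k$, and Lemma 4.3(iii) turns (17) into

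$$\frac{n_k\,v(sa_k)}{a_k^2}\to H(s).\tag{18}$$

Take $s=1$. For large $k$ we have $v(a_{k+1})/a_{k+1}^2<v(a_k)/a_k^2$, and hence $a_{k+1}>a_k$. Consequently

$$\frac{a_{k+1}^2}{a_k^2}\sim\frac{n_{k+1}}{n_k}\cdot\frac{v(a_{k+1})}{v(a_k)}\to\infty.$$

Now fix $s>1$. For large $k$ we have $sa_k\le a_{k+1}/s$, so by monotonicity and (18),

$$\frac{v(sa_{k+1})}{v(sa_k)}\ge\frac{v(sa_{k+1})}{v(a_{k+1}/s)}\to\frac{H(s)}{H(1/s)}.$$

Since $v(sa_k)\le CW(n_k)$, it follows that

$$\liminf_{k\to\infty}W(n_k)^{1/k}\ge\frac{H(s)}{H(1/s)}.$$

As $s\to\infty$, we have $H(s)\to\sigma^2+\int u^2dM$ and $H(1/s)\to\sigma^2$. The right-hand side therefore tends to $\kappa(\nu)$. $\square$

By Lemma 4.3, $v$ is continuous and the equation $A^2=nv(A)$ has a positive solution. Fix one and call it $A_n$. By Lemma 4.3(ii) and (2), $c\sqrt n\le A_n\le n$ for large $n$. If $n'>n$, then Lemma 4.3(i) gives first $A_{n'}>A_n$ and then

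$$A_{n'}/A_n\ge\sqrt{n'/n}.\tag{19}$$

**Lemma 5.2** *There is an absolute constant $C_1$ such that*

$$\Delta_n\le C_1\int_0^1\log\frac{v(A_n)}{v(sA_n)}\,ds+O(n^{-1/50}).$$

**Proof:** Take $n$ large. Write $A=A_n$, $p=p(n)$, $\mu=\mu_{n,A}$ and

$$\varepsilon=\int\min(1,|u|^3)\,\mu(du).$$

By (13), $\int G_s\,d\mu=v_p(sA)/v(A)$. Integration by parts gives

$$\int_0^1[G_1(u)-G_s(u)]\,ds=\int_0^1\frac{2s^2u^4}{(s^2+u^2)^2}\,ds\ge\int_0^{\min(1,|u|)}\frac{s^2}2\,ds=\frac{\min(1,|u|^3)}6.$$

Therefore

$$\varepsilon\le6\int_0^1\frac{v_p(A)-v_p(sA)}{v(A)}\,ds.$$

For $s\ge n^{-1/20}$ we have $n^{2/5}\le sA\le n$, so Lemma 4.3(iii) applies. For smaller $s$ the integrand is at most $2$. Using $1-z\le\log(1/z)$, we obtain

$$\varepsilon\le6\int_0^1\log\frac{v(A)}{v(sA)}\,ds+O(n^{-1/40}).\tag{20}$$

It remains to bound $\Delta_n$ in terms of $\varepsilon$. If $\varepsilon>1/4$, then trivially $\Delta_n\le4\varepsilon$. Otherwise, let $Z'$ be the sum of those jumps of $Z_n/A$ that lie in $[-1,1]$. Then $\mathbb P(Z'\ne Z_n/A)\le\varepsilon$, and

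$$\mathrm{Var}\,Z'=\int_{|u|\le1}u^2d\mu\ge\int G_1\,d\mu-\varepsilon=1+o(1)-\varepsilon\ge\tfrac12.$$

By (8), $Z_n/A$ is within Kolmogorov distance $(1+3C_2)\varepsilon$ of a normal law with variance at least $1/2$. The distribution function of that law is $1$-Lipschitz. Since $A\ge c\sqrt n$, Lemma 4.1 gives $d_L(S_n/A,Z_n/A)=O(n^{-1/50})$. Hence

$$\Delta_n\le(1+3C_2)\varepsilon+O(n^{-1/50}),$$

and (20) completes the proof. $\square$

**Proof of Theorem 1.7(b):** By Lemma 5.1, (1) implies (B).

To prove (5), let $m_j$ maximize $\Delta_n$ over $2^j\le n<2^{j+1}$. Fix $s\in(0,1)$, and consider the intervals $(sA_{m_j},A_{m_j}]$ for $0\le j\le J$. If those with indices $j<j'$ intersect, then (19) gives $2^{(j'-j-1)/2}<1/s$. So no point lies in more than $2+2\log_2(1/s)$ of them. Since $\log v$ is nondecreasing and $v\ge c$,

$$\sum_{j=0}^J\log\frac{v(A_{m_j})}{v(sA_{m_j})}\le\big(2+2\log_2(1/s)\big)\log\frac{v(A_{m_J})}c.$$

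The integral of $2+2\log_2(1/s)$ over $(0,1)$ is less than $5$. For large $J$ we have $v(A_{m_J})\le CW(2^{J+1})$, which by (3) is at most a constant times $W(2^J)$. The error terms in Lemma 5.2 are summable along $(m_j)$. This proves (5) with $C_0=5C_1$.

Finally, suppose that $\Delta_n\ge\delta>0$ for all large $n\in\mathcal T$. Then (5) gives

$$\delta D_{\mathcal T}(J)\le C_0\log W(2^J)+O(1).$$

Since $D_{\mathcal T}(J)\to\infty$, the last term can be absorbed into the left-hand side, and (A) follows. $\square$

**Remark.** Non-degeneracy cannot be dropped from the converse statements. Let $(\epsilon_i)$ be independent fair signs, and take $X_i=(\epsilon_{i-1},\epsilon_i)$ and $h(X_i)=\epsilon_i-\epsilon_{i-1}$. Then $S_n=\epsilon_n-\epsilon_0$ has the same three-point law for every $n\ge1$.
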